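# A MEDIAN VOICE GIVES HEARING A CEILING AND A FLOOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much can a spoken agent gain from its user's voice? The known bound for a conversation is one-sided, and it covers the best hearing policy only when measured under that policy. We characterize $\Delta$, the largest gain from hearing over all tasks, for each fixed, finite model of the users. A task is any payoff in $[0,1]$ that depends on the hidden states, the transcript, and decisions the user does not see.

Suppose the voice depends only on the current hidden state and the transcript, and does not affect later turns. From the posterior median of the voice's law we build one explicit task, played without audio, whose optimal value $C$ satisfies $C/180\le\Delta\le 2C$. The constants hold at every horizon and alphabet size. In particular, a constant share of $\Delta$ is collected, in some task, by a system whose speech ignores the voice. Without the assumption on the voice, a comparison of two exact predictors of the user's next words and the final outcome determines a given policy's largest advantage up to a logarithmic factor. Ranging over tasks is essential: unless NP = PSPACE, no efficiently computable payoff plays the same role for a single prescribed task.

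## 1 INTRODUCTION

A team with a working text agent has to decide whether to give it ears. Benchmarks are of limited help. Audio models often score nearly as well with the audio removed (Foo et al., 2026), and direct access to audio barely improves their decisions (Liu et al., 2026). Either the models listen badly or there is little to hear.

Anonymous (2027) proposed to separate these explanations with a ceiling. If the voice gives $\iota_t$ nats about the user's hidden state at turn $t$, a hearing policy beats the best transcript-only policy by at most $\sqrt{\sum_t\iota_t/2}$, for payoffs in $[0,1]$.

However, that bound leaves the team's decision open. The $\iota_t$ are measured under the hearing policy itself, and a better listener may ask different questions and hear more. Bounding the best listener thus requires building it first. The bound also has no converse, so a large ceiling does not show that hearing helps in any task. Finally, it needs the hidden state labeled at every turn.

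The best possible ceiling that does not look at the payoff is the largest gain from hearing over all tasks. We call it $\Delta$ and characterize it.

**A ceiling and a floor.** We keep the assumption of Anonymous (2027) that the voice is drawn afresh from the current state and transcript, and does not affect later turns. Given a transcript, take the median probability of each possible sound over the hidden states the user might be in, and normalize. This defines a synthetic *median voice*. Now pay a transcript-only system for steering the conversation to where the real voice differs from the median voice. If $C$ is the optimal payment, then

$$C/180\;\le\;\Delta\;\le\;2C .$$

Both inequalities hold for each model separately, and the definition of $C$ involves no hearing policy. The floor says that some task gains $C/180$. That task may read the transcript and score decisions the user does not see.

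**Findings.** First, under the same assumption, answering the voice is worth only a constant factor. The largest gain of a system that adapts its speech to the voice is at most 360 times the largest gain of one that does not. The factor cannot be less than 2, and it is unbounded if the voice may depend on earlier voices.

Second, the assumption and the per-turn labels can both be dropped if we measure under the running policy. A with-and-without comparison on the user's next words and the final outcome then determines that policy's largest advantage up to a logarithm.

Third, the median matters. The posterior mean voice and the Bayesian predictive voice can each be worse stand-ins for the real voice by an unbounded factor.

Section 2 states the theorems, Section 3 tests their limits, and Appendix A contains all proofs.

## 2 PROBLEM FORMULATION

**The problem.** We separate the users from the task, so that the task can vary while the users stay fixed. We also let the system make decisions that the user does not see, such as flagging the call or choosing a tool. We call these *notes*.

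**Definition 1 (Population and task).** All sets are finite. At each turn $t=1,\dots,H$:

1. The system speaks an act $a_t$.
2. A hidden state and words $(x_t,w_t)$ are drawn from a law $T_t(\cdot\mid x_{<t},h_{t-1},a_t)$. Here $h_t=(a_1,w_1,\dots,a_t,w_t)$ is the transcript.
3. A voice $z_t\in Z$ is drawn from a law $p_t(\cdot\mid x_t,h_t)$.
4. The system writes a note $n_t$.

The laws $T_t$ and $p_t$ form the *population*. A *task* is a finite set of notes together with a payoff $G(x_{1:H},h_H,n_{1:H})\in[0,1]$.

A *hearing* policy sees the transcript and the voices so far. A *deaf* policy sees only the transcript. Both may use private randomness and memory. A *deaf speaker* $\sigma$ is a map from transcripts to spoken acts. A *passive* policy speaks as some deaf speaker and uses the voices only for its notes. With $V^*_{WZ}$, $V^*_W$ and $V^*_{\rm pass}$ the optimal values of the three classes of policies, set

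$$\Delta=\sup_{\text{tasks}}\big(V^*_{WZ}-V^*_W\big),\qquad \Delta_{\rm pass}=\sup_{\text{tasks}}\big(V^*_{\rm pass}-V^*_W\big).$$

Every problem of Anonymous (2027) fits Definition 1: rescale its return to $[0,1]$ and follow an ending act with silence.

**A distance between voices.** Along a conversation, the numbers $p_t(z\mid x_t,h_t)$ form an array $p$ with one row per turn. For nonnegative arrays $p,q$ and a real array $d$, define

$$\|d\|_q=\max\Big\{\sum_{t,z}y_t(z)\,d_t(z)\;:\;|y_t(z)|\le1,\ \ \sum_{t,z}q_t(z)\,y_t(z)^2\le1\Big\},$$

$$N(p,q)=\min\{1,\|p-q\|_q\}.$$

Think of $y$ as stakes on what will be heard, each bounded and all sharing one variance budget. Faint differences between $p$ and $q$ then add in quadrature, while rare decisive ones add linearly. Computing $N$ is a convex minimization in one variable, by equation (1) of Appendix A.

**The median voice.** A *stand-in* is a family of distributions $q_t(\cdot\mid h_t)$ on $Z$, that is, a synthesizer that reads only the transcript. Feeding its output to a hearing policy produces a deaf policy.

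The posterior of $x_t$ given $h_t$ is the same under every deaf policy that reaches $h_t$, because the policy's factors cancel in Bayes' rule. Under that posterior let

$$m_t(z\mid h_t)=\operatorname{median}_{x_t}\,p_t(z\mid x_t,h_t),\qquad \bar m_t(z\mid h_t)=\frac{m_t(z\mid h_t)}{\sum_{z'}m_t(z'\mid h_t)} .$$

We take lower medians, and let $\bar m_t$ be uniform if the denominator vanishes or $h_t$ is impossible. The stand-in $\bar m$ is the *median voice*. Set

$$C=\max_{\sigma}\ \mathbb E_\sigma\,N(p,\bar m),$$

where the maximum is over deaf speakers. Since $N(p,\bar m)$ is a function of the states and the transcript, $C$ is the optimal deaf value of one explicit task.

**Theorem 1 (Ceiling and floor).** *For every population of Definition 1:*

*(a) In any task, a hearing policy loses at most $2\max_\sigma\mathbb E_\sigma N(p,q)$ when the voice is replaced by a stand-in $q$.*

*(b) For every deaf speaker $\sigma$, there is a task in which a passive policy speaking as $\sigma$ beats every deaf policy by at least $\mathbb E_\sigma N(p,\bar m)/180$.*

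*Consequently*

$$\frac{C}{180}\;\le\;\Delta_{\rm pass}\;\le\;\Delta\;\le\;2C .$$

The floor is the main step. If no task rewards passive listening, the minimax theorem supplies a forger who produces a convincing voice track from the transcript, turn by turn. This forger may have unlimited memory and may be tailored to $\sigma$. A median over its own past output removes the memory. A second median, over the hidden state, removes the dependence on $\sigma$. Each step costs a constant factor for the whole conversation. The result is one stand-in that works for all deaf speakers at once, and part (a) extends it to all hearing policies.

Part (a) holds for any stand-in, so an approximate posterior still gives a valid ceiling. The constants are not optimized.

**Corollary 1.**

*(a) For a population of Definition 1, let $\iota_t(\sigma)=I(x_t;z_t\mid h_t,z_{<t})$ under the deaf speaker $\sigma$. Then*
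$$\Delta\le360\max_\sigma\sqrt{\tfrac12\textstyle\sum_t\iota_t(\sigma)} .$$

*(b) Suppose also that $z_t$ consists of $k$ channels, independent given $(x_t,h_t)$, and let $\Delta_j$ be the value of $\Delta$ when only channel $j$ is heard. Then $\Delta\le360\sum_j\Delta_j$.*

*(c) Fix a prior on a finite parameter $\theta$, a finite menu of repeatable experiments with finitely many outcomes, and a budget of $H$ trials. Each outcome is drawn afresh given $\theta$ and the chosen experiment. Score a design by $D=\mathrm{TV}(P_{\theta,\rm data},P_\theta\otimes P_{\rm data})$. Then the best adaptive design scores at most 720 times the best fixed design.*

Part (a) removes the circularity from the information ceiling: up to a constant, its terms need only be measured under systems that do not listen. Part (b) limits the synergy among channels, even when one channel reveals which question unlocks another. Part (c) fails for Shannon information. With $\theta$ uniform on $2^H$ ordered points, adaptive threshold queries learn $H\ln2$ nats and fixed ones at most $\ln(H+1)$.

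**A comparison without labels.** A real speaker's pitch and accent persist across turns in ways an affect label does not record. We therefore also treat a general model, with no hidden state and no independence assumption.

**Definition 2 (General population).** All sets are finite. Each turn consists of $a_t,w_t,z_t,n_t$ in that order. The laws of $w_t$ and $z_t$ may depend on all earlier acts, words and voices. After the last note comes an *outcome* $w_{H+1}$, drawn in the same way. A task has a payoff $G(h_H,w_{H+1},n_{1:H})\in[0,1]$.

The outcome is whatever the system is scored against, such as the user's goal. Taking it to be $x_{1:H}$ recovers the tasks of Definition 1.

For $t\le H+1$, let $p^{WZ}_t$ be the law of $w_t$ given the earlier acts, words and voices. Let $p^W_t$ be its law given the earlier acts and words *under a deaf policy*. This does not depend on which deaf policy is used. It can differ from the transcript-only predictor in a hearing system's logs, since that system's acts leak the voice.

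Let $\pi$ be a rule for the spoken acts, which may use the voices. Let $\Delta(\pi)$ be its largest advantage over $V^*_W$, across all tasks and all rules for writing notes from what has been seen and heard. Thus $\Delta=\sup_\pi\Delta(\pi)$. Put

$$\Gamma(\pi)=\mathbb E_\pi\,N(p^W,p^{WZ}).$$

**Theorem 2 (With and without audio).** *For every general population and every $\pi$,*

$$\tfrac12\,\Delta(\pi)\;\le\;\Gamma(\pi)\;\le\;20\,\Delta(\pi)\ln\frac{e}{\Delta(\pi)},$$

*where the right side is zero if $\Delta(\pi)=0$.*

So the voice is valuable to $\pi$, in some task, to the extent that it changes the forecast of what the user will say next and of how the conversation will end.

## 3 LIMITS OF THE CHARACTERIZATION

### 3.1 Would a more familiar construction do?

Not the three most natural ones. Call the *error* of a fake voice the most that any hearing policy loses, in any task, by being fed it. By Theorem 1, the median voice has error at most $360\Delta$.

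The *mean voice* draws $z_t$ from its law given $h_t$ under a deaf policy. This is the ideal form of swapping in audio, turn by turn, from other recordings with the same transcript. The *predictive voice*, used in the proof of Anonymous (2027), also conditions on its own earlier output as though that output were real.

**Proposition 1.** *There are populations of Definition 1 with each of the following properties.*

*(a) The voice carries one nat, and $\Delta$ is arbitrarily small.*

*(b) The mean voice has error arbitrarily close to 1, and $\Delta$ is arbitrarily small.*

*(c) For any given $H\ge2$, the predictive voice has error at least $(H-1)4^{-H}/8$, and $\Delta\le4^{-H}$.*

### 3.2 Can the losses in the theorems be removed?

Not entirely. Answering the voice can double the largest gain. In general populations, deaf conversations can miss nearly all of it, and the logarithm in Theorem 2 is needed.

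**Proposition 2.**

*(a) Among populations of Definition 1, $\sup\Delta/\Delta_{\rm pass}\ge2$.*

*(b) For each $k\ge2$, some general population has $\Delta\ge1-1/k$, while $\Delta_{\rm pass}\le1/k$ and $\Gamma(\sigma)\le1/k$ for every deaf speaker $\sigma$.*

*(c) For each $k\ge2$, some general population and rule $\pi$ have $\Delta(\pi)\le2^{-k}$ and $\Gamma(\pi)\ge(k-1)2^{-k}/12$.*

### 3.3 Can a single task be priced in the same way?

No, unless NP = PSPACE. The obstruction already appears for payoffs scored against a fixed type, as in Anonymous (2027).

**Proposition 3.** *Consider populations of Definition 1 given by explicit Markov transition and voice tables for each turn, whose state includes a fixed binary type $\theta$. It is PSPACE-hard to decide whether hearing has positive gain in the task of naming $\theta$ with the last act. The same holds for the largest gain over payoffs of the form $G(\theta,a_H)$.*

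*Hence, unless NP = PSPACE, no nonnegative payoff computable in polynomial time from the tables, states and transcript has an optimal deaf value that is always within a finite factor of either gain.*

**Limitations.** The task in the floor depends on the population and comes from a minimax argument. A particular application may gain much less. Evaluating $C$ requires the population's laws and a solution to a deaf planning problem, which can itself be hard. Theorem 2 concerns the exact predictors, and we give no finite-sample guarantee for fitted ones. Users do not adapt to the policy. The best constant relating $\Delta$ to $\Delta_{\rm pass}$ under Definition 1 lies between 2 and 360, and we have not determined it.

## 4 RELATED WORK

**Value of information.** The closest work is Anonymous (2027), from which we take the model and the device of making a policy deaf by feeding it fake voices. Wei (2024) and Tuisov (2026) give information bounds for one decision, and the latter also shows that high information need not imply high value. The duality between gains over all tasks and simulation is due to Blackwell (1953) and Le Cam (1964). Greenshtein (1996) compares sequential experiments. In that language $\Delta$ is a causal deficiency. Theorem 1 exhibits an explicit memoryless simulator that attains it within a constant, simultaneously for all policies. We know of no earlier result of this kind. Theorem 2 is a quantitative, controlled counterpart of the equivalence between Granger and Sims non-causality (Chamberlain, 1982).

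**Total variation and adaptivity.** Smirnov (2026) and Avital et al. (2026) determine, up to constants, the total variation between two given product measures, in the Bernoulli and general cases respectively. Here the second measure is not given, must be produced causally, and must work under feedback. Hellinger bounds apply to processes (Kabanov et al., 1986; Jayram, 2009), and Sriraman et al. (2026) use Hellinger distance to compare policies along a learner's own rollouts. That distance fixes total variation only up to a square. Constant adaptivity gaps, proved by running a policy on simulated outcomes, are known for stochastic probing (Gupta et al., 2017; Bradac et al., 2019).

**Lineage.** The norm $\|\cdot\|_q$ is a weighted $\ell^1$–$\ell^2$ K-functional of the kind used by Montgomery-Smith (1990). Lemmas A.1 and A.2(a) adapt classical martingale inequalities (Burkholder, 1966; Davis, 1970) and decoupling (de la Peña & Giné, 1999) to likelihood ratios. We prove them directly, the first with the be-the-leader argument of Kalai & Vempala (2005). Coordinatewise medians are standard in robust statistics, and Kane et al. (2024) study robust estimation when coordinates arrive online. Proposition 3 adapts the reduction of Papadimitriou & Tsitsiklis (1987).

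## 5 CONCLUSION

When the voice is drawn afresh from the state and transcript and does not affect later turns, one deaf planning problem determines the most that hearing can add, within universal constants. If its value is small, no listener helps much in any task, and the median voice can replace the audio. If its value is large, some task rewards even a passive listener. For general voices, forecasts of the next words and the outcome give the corresponding answer for a running policy, up to a logarithm.

## A PROOFS

**Tools.** For $a,b,\lambda\ge0$ let

$$\psi_\lambda(a,b)=\max_{|y|\le1}\big\{y(a-b)-\tfrac\lambda2\,b\,y^2\big\}.$$

Then $0\le\psi_\lambda(a,b)\le|a-b|$, and $\psi_\lambda$ is continuous and nonincreasing in $\lambda$. As a maximum of linear functions of $(a,b)$, it is positively homogeneous and subadditive. It is convex in $b$ and vanishes at $b=a$, so it does not decrease as $b$ moves away from $a$.

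For rows, write $\psi_\lambda(p_t,q_t)=\sum_z\psi_\lambda(p_t(z),q_t(z))$. Lagrange duality, with $y=0$ strictly feasible, gives

$$\|p-q\|_q=\min_{\lambda\ge0}\Big\{\frac\lambda2+\sum_t\psi_\lambda(p_t,q_t)\Big\}.\tag{1}$$

The map $d\mapsto\|d\|_q$ is a norm and is nondecreasing in each $|d_t(z)|$. Entries where $d$ vanishes can be deleted without changing it. We call $y$ *feasible for $q$* if it meets the constraints defining $\|\cdot\|_q$.

### A.1 Two laws on sequences

Let $P$ and $Q$ be laws of a finite-valued sequence $\omega_1,\dots,\omega_J$, generated by kernels $p_t(\cdot\mid\omega_{<t})$ and $q_t(\cdot\mid\omega_{<t})$. Along each sequence, the kernels form arrays $p$ and $q$.

**Lemma A.1.** $\mathrm{TV}(P,Q)\le2\,\mathbb E_Q N(p,q)$.

*Proof.* For $l\ge0$ let $f_\lambda(l)=\max_{0\le y\le1}\{y(1-l)-\lambda y^2/2\}$. This function is nonnegative, is nonincreasing in both $l$ and $\lambda$, vanishes for $l\ge1$, and is at least $(1-l)^+-\lambda/2$. We first show that for probability vectors $\mu,\nu$,

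$$\sum_{z:\,\nu(z)>0}\nu(z)\,f_\lambda\Big(l\,\frac{\mu(z)}{\nu(z)}\Big)\le f_\lambda(l)+\psi_\lambda(\mu,\nu).\tag{2}$$

The case $l>1$ follows from the case $l=1$, so assume $l\le1$. Let $y_z\in[0,1]$ be the maximizers on the left, with $y_z=0$ where $\nu(z)=0$, and let $\bar y=\sum_z\nu(z)y_z$. The left side equals

$$\bar y(1-l)-\tfrac\lambda2\bar y^2+\sum_z\Big[l(\bar y-y_z)\big(\mu(z)-\nu(z)\big)-\tfrac\lambda2\nu(z)(\bar y-y_z)^2\Big].$$

The first two terms total at most $f_\lambda(l)$. Since $|l(\bar y-y_z)|\le|\bar y-y_z|\le1$, each bracket is at most $\psi_\lambda(\mu(z),\nu(z))$. This proves (2).

Let $K_t$ be the value of (1) for the first $t$ rows and $\lambda_t$ its smallest minimizer, with $K_0=\lambda_0=0$. Both are determined by $\omega_{<t}$. Adding a row adds a nonincreasing function of $\lambda$ to the objective, so $\lambda_t\ge\lambda_{t-1}$. Evaluating the objective for $t-1$ rows at $\lambda_t$ gives

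$$K_t-K_{t-1}\ge\psi_{\lambda_t}(p_t,q_t)\ge0 .$$

Let $L_t=\prod_{s\le t}p_s(\omega_s)/q_s(\omega_s)$. By (2) and these two facts, $f_{\lambda_t}(L_t)-K_t$ is a $Q$-supermartingale starting at zero.

Let $\tau$ be the last $t\le J$ with $K_t\le1$. It is a stopping time, because $K$ is nondecreasing and known one step ahead. Hence

$$\mathbb E_Qf_{\lambda_\tau}(L_\tau)\le\mathbb E_QK_\tau\le\mathbb E_QN(p,q).$$

On every path, $(1-L_J)^+\le f_{\lambda_\tau}(L_\tau)+N(p,q)$. Indeed, if $\tau<J$ then $N=1$, and if $\tau=J$ then $\lambda_J/2\le K_J=N$. Since $\mathrm{TV}(P,Q)=\mathbb E_Q(1-L_J)^+$, the lemma follows. □

**Lemma A.2.** *Let $\varepsilon=\mathrm{TV}(P,Q)$.*

*(a) $\mathbb E_QN(p,q)\le20\,\varepsilon\ln(e/\varepsilon)$.*

*(b) Suppose the kernels $p_t$ do not depend on the past, and let $r_t(z)$ be a median of $q_t(z\mid\omega_{<t})$ under $Q$. Then $N(p,r)\le30\,\varepsilon$.*

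*Proof.* We use only that $\mathrm{TV}(P,Q)\le\varepsilon\le1$, so by continuity we may assume $\varepsilon>0$. Fix $\alpha\in(0,1)$ and put $\beta=\alpha/(1-\alpha)$. Call a prefix $\omega$ *balanced* if $|P(\omega)-Q(\omega)|\le\alpha Q(\omega)$. The minimal unbalanced prefixes define disjoint events, each with $Q(\omega)\le|P(\omega)-Q(\omega)|/\alpha$. Therefore

$$Q(\text{some prefix is unbalanced})\le2\varepsilon/\alpha.\tag{3}$$

We next show that

$$\mathbb E_Q\sum_t\mathbf 1[\omega_{<t}\text{ balanced}]\;\psi_\beta(p_t,q_t)\le\frac{4\varepsilon}{1-\alpha}.\tag{4}$$

Give each prefix the weight $\psi_{2\alpha}(P(\omega),Q(\omega))$. The empty prefix has weight zero, and the complete sequences have total weight at most $2\varepsilon$. By subadditivity, replacing a prefix by its one-step extensions never lowers the total weight.

Consider a balanced prefix $\omega=\omega_{<t}$ with $Q(\omega)>0$, and put $l=P(\omega)/Q(\omega)$. The maximizer in $\psi_{2\alpha}(l,1)$ is $y_0=(l-1)/(2\alpha)\in[-\frac12,\frac12]$. For any $u_z\in[-1,1]$, using the stakes $y_0+u_z/2$ on the extensions gives

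$$\sum_z\psi_{2\alpha}\big(l\,p_t(z),q_t(z)\big)\ \ge\ \psi_{2\alpha}(l,1)+\frac l2\sum_z\Big[u_z\big(p_t(z)-q_t(z)\big)-\frac{\alpha}{2l}\,q_t(z)u_z^2\Big].$$

Maximize over $u$ and use $l\ge1-\alpha$. The total weight rises at this prefix by at least $Q(\omega)\frac{1-\alpha}{2}\psi_\beta(p_t,q_t)$. Summing over prefixes proves (4).

(a) For $s\in(0,1)$ take $\alpha=s/2$, so that $\beta\le s$. By (1), $N>s$ forces $\sum_t\psi_\beta(p_t,q_t)>s/2$. Then (3), (4) and Markov's inequality give

$$Q(N>s)\le\frac{4\varepsilon}s+\frac{16\varepsilon}s .$$

Integrating over $s$ yields $\mathbb E_QN\le\varepsilon+20\varepsilon\ln(1/\varepsilon)$.

(b) We may assume $\varepsilon<1/30$. Take $\alpha=12\varepsilon<2/5$ and fix $(t,z)$. With probability at least $1/2$, the median $r_t(z)$ lies weakly between $p_t(z)$ and $q_t(z)$, and then $\psi_\beta(p_t(z),r_t(z))\le\psi_\beta(p_t(z),q_t(z))$. By (3), with probability at least $1/3$ this happens and $\omega_{<t}$ is balanced. Summing over $(t,z)$ and using (4) gives

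$$\sum_t\psi_\beta(p_t,r_t)\le\frac{12\varepsilon}{1-\alpha}.$$

By (1), $\|p-r\|_r\le18\varepsilon/(1-\alpha)\le30\varepsilon$. □

### A.2 The median voice

The next lemma says that the posterior median is close to any transcript-based array that is close to the real voice.

**Lemma A.3.** *Fix a population of Definition 1 and a deaf speaker $\sigma$. Let $r$ be a nonnegative array whose row $t$ is a function of $h_t$. Then*
$$\mathbb E_\sigma N(m,r)\le2\,\mathbb E_\sigma N(p,r).$$

*Proof.* Number the entries $i=(t,z)$ in order of their turns, and put $d=m-r$. For a set $S$ of entries let $F(S)=\min\{1,\|d\,\mathbf 1_S\|_r\}$.

We first check that $F$ is monotone and submodular. If $r_i=0$, then $\psi_\lambda(m_i,r_i)=|d_i|$. If $r_i>0$, direct computation gives

$$\psi_\lambda(m_i,r_i)=\tfrac12\int_\lambda^\infty c_i(s)\,ds,\qquad c_i(s)=\min\Big\{r_i,\frac{d_i^2}{s^2r_i}\Big\}.$$

Each $c_i$ is nonincreasing, so minimizing over $\lambda$ in (1) yields

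$$\|d\,\mathbf 1_S\|_r=\sum_{i\in S,\ r_i=0}|d_i|+\frac12\int_0^\infty\min\Big\{1,\sum_{i\in S,\ r_i>0}c_i(s)\Big\}ds .$$

Monotone submodular functions are closed under sums, integrals and truncation at a constant. Hence $F$ is one.

Let $g_i=F(\{1,\dots,i\})-F(\{1,\dots,i-1\})\ge0$. For an entry of turn $t$, $g_i$ is a function of $h_t$, and $\sum_ig_i=N(m,r)$. Let $B$ be the set of entries with $|p_i-r_i|\ge|m_i-r_i|$. Monotonicity of the norm and submodularity give

$$N(p,r)\ \ge\ F(B)\ \ge\ \sum_i\mathbf 1[i\in B]\,g_i .$$

Given $h_t$, the number $r_i$ is fixed and $m_i$ is a median of $p_i$. So $i\in B$ with conditional probability at least $1/2$. Taking expectations completes the proof. □

**Lemma A.4.** *Let the rows of $p$ be probability vectors, let $m,r$ be nonnegative arrays, and let $\bar m$ be $m$ with its rows normalized. Then*
$$N(p,\bar m)\le2\big[N(p,r)+N(m,r)\big].$$

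*Proof.* Put $\eta=N(p,r)+N(m,r)$. We may assume $\eta<1/2$. Then $\|p-r\|_r$, $\|m-r\|_r$ and $\|p-m\|_r$ are all at most $\eta$.

Let $\rho_t$ and $s_t$ be the sums of row $t$ of $r$ and of $m$. The constant stake $\pm1/\max\{1,\sqrt{\rho_t}\}$ on that row is feasible for $r$. Applied to $p-r$, it gives $|1-\rho_t|\le\frac12\max\{1,\sqrt{\rho_t}\}$, so $\rho_t<4$. Applied to $p-m$, it then gives $|1-s_t|\le2\eta<1$. Hence $0<s_t<2$.

Let $y$ be feasible for $\bar m$, and center it:

$$u_t(z)=\tfrac12\Big(y_t(z)-\sum_{z'}\bar m_t(z')y_t(z')\Big).$$

With sums over all entries,

$$|u|\le1,\qquad\sum mu^2\le\tfrac12,\qquad\sum y\,(p-\bar m)=2\sum u\,(p-m).$$

It remains to show that $u$ is feasible for $r$, since the last expression is then at most $2\eta$. Put $K=(\sum ru^2)^{1/2}$ and suppose $K>1$. Then $u^2/K$ is feasible for $r$, so

$$K^2=\sum mu^2+\sum(r-m)u^2\le\tfrac12+K\eta<K,$$

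which contradicts $K>1$. □

### A.3 The results of Section 2

**Proof of Theorem 1.** (a) Let $P$ be the law of the whole conversation under a hearing policy, hidden states included. Let $Q$ be its law when the voices are drawn from $q$. The kernels agree at every step except the voices, so Lemma A.1 gives

$$\mathbb E_PG-\mathbb E_QG\le\mathrm{TV}(P,Q)\le2\,\mathbb E_QN(p,q)\le2\max_\sigma\mathbb E_\sigma N(p,q).\tag{5}$$

For the last step, note that the system is deaf under $Q$. Fixing its private randomness, including that of the stand-in, leaves a deaf speaker. Also $\mathbb E_QG\le V^*_W$, so taking $q=\bar m$ gives $\Delta\le2C$.

(b) Fix $\sigma$, take the set of notes to be $Z$, and abbreviate $x=x_{1:H}$, $h=h_H$, $n=n_{1:H}$. Let $P$ be the law of $(x,h,n)$ under the passive policy that speaks as $\sigma$ and writes $n_t=z_t$. Let $\mathcal Q$ be the set of laws of $(x,h,n)$ under deaf policies that speak as $\sigma$. It is the convex hull of finitely many laws, one for each deterministic policy. Put

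$$\delta(\sigma)=\min_{Q\in\mathcal Q}\mathrm{TV}(P,Q).$$

*A task with gain $\delta(\sigma)$.* By the minimax theorem, some $G$ with values in $[0,1]$ satisfies $\mathbb E_PG-\mathbb E_QG\ge\delta(\sigma)$ for all $Q\in\mathcal Q$. Set $G=0$ on transcripts that depart from $\sigma$, which changes none of these expectations. Any deaf policy is then matched or beaten by one that always speaks as $\sigma$ and writes the same notes until the first departure. So the passive policy beats every deaf policy by at least $\delta(\sigma)$.

*Removing the forger's memory.* Let $Q$ attain the minimum. The pair $(x,h)$ has the same law under $P$ and $Q$. Given that pair, the notes have law $\bigotimes_tp_t(\cdot\mid x_t,h_t)$ under $P$, because the voices influence neither the states nor the transcript. Under $Q$ they have a law $\kappa_h$ that does not depend on $x$, and whose marginal on $n_{\le t}$ depends only on $h_t$. Write its kernels as $\kappa_t(\cdot\mid h_t,n_{<t})$. Then

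$$\delta(\sigma)=\mathbb E_\sigma\,\varepsilon(x,h),\qquad\varepsilon(x,h)=\mathrm{TV}\Big(\bigotimes_tp_t(\cdot\mid x_t,h_t),\ \kappa_h\Big).$$

Let $r_t(z)$ be the lower median of $\kappa_t(z\mid h_t,n_{<t})$ when $n_{<t}$ is drawn from $\kappa_h$. This is a function of $h_t$ alone. Lemma A.2(b), applied separately to each $(x,h)$, gives $N(p,r)\le30\,\varepsilon(x,h)$.

*Passing to the median voice.* Lemmas A.4 and A.3 now give

$$\mathbb E_\sigma N(p,\bar m)\le2\,\mathbb E_\sigma\big[N(p,r)+N(m,r)\big]\le6\,\mathbb E_\sigma N(p,r)\le180\,\delta(\sigma).\tag{6}$$

This proves (b). Maximizing over $\sigma$ gives $C\le180\Delta_{\rm pass}$. Finally, $\Delta_{\rm pass}\le\Delta$ because passive policies are hearing policies. □

**Proof of Corollary 1.** (a) We apply the argument of Anonymous (2027) to a passive policy speaking as $\sigma$. Feed it fakes drawn from $P_\sigma(z_t\mid h_t,z_{<t})$, evaluated at the earlier fakes. The result is a deaf policy. By the chain rule, the Kullback–Leibler divergence of the real conversation from the fake one is $\sum_t\iota_t(\sigma)$. Pinsker's inequality then bounds $\Delta_{\rm pass}$, and $\Delta\le360\Delta_{\rm pass}$ by Theorem 1.

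(b) Draw the channels one after another within each turn, and replace each by its own median voice. The argument for (5) applies with one row per turn and channel. By the triangle inequality, $N$ of the full array is at most the sum over channels of their separate values of $N$. Thus $\Delta\le2\sum_jC_j\le360\sum_j\Delta_j$, where $C_j$ is the value of $C$ for channel $j$.

(c) Take $x_t=\theta$, no words, experiments as acts and outcomes as voices. Deaf speakers are then fixed designs. For an adaptive design, the data are independent of $\theta$ under the law $Q$ in (5) with $q=\bar m$. Hence

$$D\le\mathrm{TV}(P,Q)+\mathrm{TV}(Q_{\rm data},P_{\rm data})\le4C.$$

For a fixed design $\sigma$, a deaf policy may draw its notes from the marginal law of the outcomes, so $\delta(\sigma)\le D(\sigma)$. By (6), $4C\le720\max_\sigma D(\sigma)$. □

**Proof of Theorem 2.** Under a deaf policy, the probability of a conversation is a product of policy factors, which do not involve the real voices, and population factors, which do not involve the policy's notes or private variables. Summing out the voices shows that $w_t$ has kernel $p^W_t$, even given the notes and private variables generated so far. At impossible histories, define all kernels arbitrarily.

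For the first inequality, fix a task and a rule for the notes. Run $\pi$ and that rule on fake voices, each drawn from the population's voice kernel given the transcript and the earlier fakes. This is a deaf policy. The kernels of what it sees and does differ from the real ones only at the words and the outcome, where $p^W_t$ replaces $p^{WZ}_t$. Lemma A.1, with the real law in the role of $Q$, bounds the loss by $2\Gamma(\pi)$.

For the second inequality, let the notes copy the voices, and consider the resulting law of acts, words, notes and outcome. Let $\varepsilon$ be its least total variation distance from the law of a deaf policy. The laws of deaf policies form a polytope, so the minimax theorem gives a task in which the advantage is at least $\varepsilon$. Hence $\varepsilon\le\Delta(\pi)$.

Apply Lemma A.2(a) to a closest deaf law, again with the real law in the role of $Q$. At the words and the outcome, the two kernels are $p^W_t$ and $p^{WZ}_t$. Deleting all other rows can only reduce $N$, so $\Gamma(\pi)\le20\varepsilon\ln(e/\varepsilon)$. This expression increases on $[0,1]$, which completes the proof. □

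### A.4 The examples of Section 3

We use two observations. First, $\Delta$ is at most the error of any fake voice generated without hearing. Second, with a single available act, that error equals the total variation between the real and fake laws of states, words and voices, since a policy can copy the voice into its notes.

**Proof of Proposition 1.** Each population has one act and a constant state $\theta$.

(a) Take one turn, no words, and $\theta$ uniform on $k\ge3$ values. The voice names $\theta$ with probability $1/\ln k$ and is otherwise silent. It carries one nat, and feeding silence shows that $\Delta\le1/\ln k$.

(b) Take no words and $z_t=\theta$, where $\theta=1$ with probability $\eta\in(0,1)$ and $\theta=0$ otherwise. Feeding zeros gives $\Delta\le\eta$. The mean voice produces independent Bernoulli($\eta$) bits. Its error is $1-(1-\eta)^{H+1}-\eta^{H+1}$, which tends to 1 as $H$ grows.

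(c) Let $\theta=1$ with probability $\eta=4^{-H}$, in which case all words and voices equal 1. If $\theta=0$, they are independent fair bits. Feeding fair bits gives $\Delta\le\eta$.

For $1\le t<H$, let $E_t$ be the event that $\theta=0$, the first $t$ words and voices all equal 1, and $w_{t+1}=0$. These events are disjoint, and the real probability of $E_t$ is $(1-\eta)2^{-2t-1}$.

After a run of ones, the predictive voice outputs 1 with probability at least $1/2$. At turn $t$ that probability is $\frac12(1+\frac\rho{1+\rho})$, where $\rho=\eta2^{2t-1}/(1-\eta)\le1$. So the fake probability of $E_t$ exceeds the real one by at least $(1-\eta)2^{-2t-1}\rho/2=\eta/8$. Summing over $t$ gives the claim. □

**Proof of Proposition 2.** (a) There are $k$ acts. At each turn the state is a fresh, uniformly chosen forbidden act, and the voice names one of the other acts uniformly. If the system's next act is the forbidden one, the user leaves and is silent from then on. The words report only whether she has left.

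Put $\gamma=1-1/k$. In the task of keeping her for $H$ turns, hearing earns 1 and deaf policies earn $\gamma^{H-1}$. Now feed a passive policy uniform voices while she is present, and silence afterwards. If she is present for $\tau$ turns, the real and fake tracks are at distance $1-\gamma^\tau$ given the states and transcript. Under any deaf speaker $\tau$ is geometric, truncated at $H$, so

$$\Delta_{\rm pass}\le1-\sum_{j\ge1}(1-\gamma)\gamma^{j-1}\gamma^j=\frac1{1+\gamma}.$$

Let $H\to\infty$ and then $k\to\infty$.

(b) Take two turns and no words. The outcome $\theta$ and the first voice $z_1$ are independent and uniform on $k$ values. The second voice names $\theta$ if $a_2=z_1$ and is otherwise silent. In the task of writing $\theta$ as the last note, hearing gains $1-1/k$.

Under a deaf speaker, $a_2=z_1$ has probability $1/k$. Feeding a uniform value followed by silence therefore costs a passive policy at most $1/k$. Outside that event the two predictors of the outcome coincide, so $\Gamma(\sigma)\le1/k$.

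(c) Take one act, a constant outcome, $H=k+1$ and $\eta=2^{-k}$. The first word is empty, the first voice is a fair bit $s$, and later voices are silent. The remaining $k$ words all copy $s$ with probability $\eta$, and are otherwise independent fair bits. Feeding an independent bit in place of $s$ gives $\Delta(\pi)\le\eta$.

Suppose the first $j$ of these words equal $s$, where $1\le j<k$. The odds of the copying branch are $\rho=\eta2^j/(1-\eta)\le1$ with the voice and $\rho/2$ without it. The two predictions of the next word then differ in $\ell^1$ by

$$\frac\rho{1+\rho}-\frac\rho{2+\rho}\ge\frac\rho6 .$$

Stakes $\pm1$ on this one row show that $N\ge\rho/6$. The initial run has length exactly $j$ with probability $(1-\eta)2^{-j-1}$, so each $j$ contributes at least $\eta/12$ to $\Gamma(\pi)$. □

**Proof of Proposition 3.** Take a quantified Boolean formula in conjunctive normal form with $v\ge1$ variables and $c\ge1$ clauses. Deciding its truth is PSPACE-complete. Put $\eta=1/(c2^v)$.

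The state holds a fair bit $\theta$, an independent uniformly chosen clause, and a constant number of further bits. The words are empty until turn $H-1$, when they may reveal $\theta$. The first act chooses between two branches.

- In the first branch, $\theta$ is revealed with probability $1-\eta$.
- In the second, the variables are set in order, one per turn. The system's act sets an existential variable. A fair coin, reported only by the voice, sets a universal one. The voice then reports one further coin, which the next act must repeat. The words reveal $\theta$ exactly when that coin is repeated and the hidden clause is satisfied.

The tables have polynomial size. A deaf policy succeeds in the second branch with probability at most $1/2$, so its best chance of learning $\theta$ is $1-\eta$. If the formula is true, a hearing policy learns $\theta$ with certainty. If it is false, every deterministic hearing policy fails in the second branch on some clause and some setting of the universal variables. Its best chance is then also $1-\eta$.

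Nothing else observed depends on $\theta$. So the optimal value of any payoff $G(\theta,a_H)$ is a nondecreasing function of this chance, and it is strictly increasing for naming $\theta$. Both gains are therefore positive exactly when the formula is true.

Suppose a payoff as in the last claim existed. The gain would then be positive exactly when some possible path of states and transcript had positive payoff, since every possible path is reached by the deaf speaker that plays its acts. Such a path can be checked in polynomial time, which would give NP = PSPACE. □
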